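# On the Largest Basins of Attraction for Model-Free Synchronization over Switching Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lie-bracket averaging can practically synchronize $r$ oscillators that measure only a sum of squared distances to their neighbors, even when the graph and the unknown control directions switch. Abdelgalil and Poveda proved this locally, for slow switching among connected undirected graphs. We ask how large the basin can be, measured by the fraction of initial phases that synchronize under every admissible switching signal. The classical half-circle condition gives the fraction $r2^{1-r}$.

For jointly connected undirected graphs, with no prescribed bound on the switching rate or connectivity window, we prove that memoryless controllers with a Lipschitz, time-invariant, locally synchronizing average cannot exceed $r(2/3)^{r-1}$. We construct such controllers that reach $(2/3)^{r-1}$. The same bounds hold for unimodal pairwise couplings on connected graphs. For rooted directed graphs, the half circle is exactly optimal for practical synchronization among locally Lipschitz dynamic controllers. Over all connected undirected graphs, the controller of Abdelgalil and Poveda covers a fraction of at most $r^32^{-r}$, while brackets of length $2r$ give a basin of full measure.

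## 1 Introduction

Averaging theory makes it possible to synchronize oscillators that know very little about each other. If each oscillator applies extremum seeking to its squared distances from its neighbors, the average dynamics are those of the Kuramoto model [2]. Abdelgalil and Poveda [1] extended second-order averaging to hybrid systems and showed that this mechanism tolerates switches of the graph and of the unknown control directions. Their result [1, Prop. 1] holds for slow switching among connected undirected graphs, on a basin whose size is left open.

For switching graphs, the standard guarantee is that the oscillators synchronize if they start in an open half circle [3], [4], [5, Prop. 4.1]. Almost global results are available on fixed graphs, through density [7] or a reshaped coupling [5, Sec. 6]. On switching graphs, they have been obtained through randomization or the exchange of auxiliary variables [5], [6]. We know of no earlier result that determines the best basin a deterministic memoryless law can guarantee under switching.

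This paper makes the following contributions.

(a) We prove a two-thirds law for jointly connected undirected graphs, with all finite switching rates and connectivity windows allowed. Among memoryless controllers with a Lipschitz, time-invariant, locally synchronizing average, the optimal volume lies between $(2/3)^{r-1}$ and $r(2/3)^{r-1}$. This exceeds the half-circle volume by an exponential factor, and the upper bound holds at every order of averaging. On connected graphs, the same law holds for unimodal pairwise couplings.

(b) For rooted directed graphs, we show that the optimal volume for practical synchronization is exactly $r2^{1-r}$. The upper bound covers all locally Lipschitz dynamic controllers and uses a single switch. The controller of [1] attains it.

(c) Under the graph assumption of [1], we show that its controller has an exponentially small basin when all paths are admissible, however slow the switching. With the same sensors and no memory, brackets of length $2r$ give a basin of full measure at any finite switching rate.

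Several ingredients are borrowed. The lifting argument refines the usual obstruction to continuous global stabilization [11], and its continuity step is a form of Buridan's principle [15]. Couplings that ignore distant neighbors are familiar from bounded-confidence models [12]. Relaying information along paths by Lie brackets was developed by Michalowsky, Gharesifard and Ebenbauer [8] for a fixed, known graph with access to the neighbors' states.

Section 2 describes the setting, and Section 3 examines the controller of [1]. Section 4 states the upper bounds and Section 5 the constructions. Proofs and conclusions follow in Sections 6 and 7.

## 2 Preliminaries

### 2.1 Notation

Throughout, $r\ge3$. Phases are written $\xi\in\mathbb T^r=(\mathbb R/2\pi\mathbb Z)^r$, and their lifts are written $x\in\mathbb R^r$. Let $\mathbf 1=(1,\dots,1)$, $\Lambda=\mathbb Z^r/\mathbb Z\mathbf 1$, and
$$\operatorname{osc}(x)=\max_ix_i-\min_ix_i,\qquad |x|_*=\max_i|x_i-x_1|.$$
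The synchronization set $\mathcal S$, the half-circle set $\mathcal H$, and the set $\mathcal C_\ell$ are the images in $\mathbb T^r$ of $\{\operatorname{osc}=0\}$, $\{\operatorname{osc}<\pi\}$, and $\{|x|_*<\ell\}$, respectively. The preimage of $\mathcal H$ is the disjoint union of the open sets $\{\operatorname{osc}(x-2\pi\lambda)<\pi\}$, $\lambda\in\Lambda$.

We write $\operatorname{vol}$ for outer Lebesgue measure on $\mathbb T^r$, normalized to total mass one. If $P\subset\mathbb R^r$ is invariant under translations along $\mathbf 1$, let $\mathrm m(P)$ be $(2\pi)^{1-r}$ times the measure of its slice $\{x_1=0\}$. Permuting coordinates preserves $\mathrm m$, and the image of $P$ has volume at most $\mathrm m(P)$. Splitting according to the smallest coordinate gives
$$\mathrm m(\{\operatorname{osc}\le\ell\})=r\,(\ell/2\pi)^{r-1}.\tag{1}$$
Also, $\operatorname{vol}\mathcal H=r2^{1-r}$, and $\operatorname{vol}\mathcal C_\ell=(\ell/\pi)^{r-1}$ for $\ell\le\pi$.

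### 2.2 Switching Networks of Oscillators

#### 2.2.1 Model

In a rotating frame, the network of [1] is
$$\dot\xi_i=\alpha_iu_i,\qquad J_i=\sum_{j\ne i}a_{ij}\bigl(1-\cos(\xi_j-\xi_i)\bigr).\tag{2}$$
Here $\alpha_i\in\{-1,1\}$, and $a_{ij}\in\{0,1\}$ indicates whether $i$ senses $j$ in the graph $G$. Oscillator $i$ measures only $J_i$ and does not know the mode $q=(G,\alpha)$.

A *signal* is a piecewise constant choice of modes with at most $N_\circ+\eta_1\tau$ switches in each interval of length $\tau$, for some $N_\circ,\eta_1$. We use three classes of signals.

- $\Sigma_{\rm c}$: every graph is undirected and connected. This is [1, Assumption 5].
- $\Sigma_{\rm j}$: every graph is undirected, and for some $T,\delta>0$, the edges present for total time at least $\delta$ in any window of length $T$ form a connected graph.
- $\Sigma_{\rm d}$: every graph is rooted, meaning that some oscillator can be reached from all others along sensing arcs.

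The *parameters* of a signal are $N_\circ,\eta_1$ and, in $\Sigma_{\rm j}$, also $T,\delta$. Each class allows all parameter values.

#### 2.2.2 Average Laws

**Definition 1.** A family $F=(F^q)$ of Lipschitz vector fields on $\mathbb T^r$ is an *average law* if it is generated by a sequence of memoryless controllers $u_i=u_i^n(t,J_i)$ in the following sense. In each fixed mode $q$ and for each $\tau>0$, the solutions of (2) converge to those of $\dot\xi=F^q(\xi)$ on intervals of length $\tau$, uniformly in the initial time and state. The controllers are continuous, and locally Lipschitz in $J_i$. □

The order of averaging and the number of time scales are unrestricted. Like (2), every average law is invariant under common rotations.

Call a family of vector fields *admissible* if it equals $\sum_i\alpha_ih_i(J_i)\partial_i$, with smooth functions $h_i$ independent of the mode. Let $\mathcal L_k$ be the span of the iterated brackets of at most $k$ admissible families, and let $\mathcal L=\bigcup_k\mathcal L_k$. The next lemma is a standard fact of geometric control [9], [10]. Lemmas 1–3 are proved in the Appendix.

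**Lemma 1.** Every Lipschitz family in the uniform closure of $\mathcal L$ is an average law, generated by smooth time-periodic controllers. □

#### 2.2.3 Stability Notions

**Definition 2.** The *basin* $\mathcal B(F,\Sigma)$ is the set of initial phases from which the solution of $F$ converges to $\mathcal S$ for every signal in $\Sigma$. The law is *locally synchronizing* on $\Sigma$ if its basin contains a neighborhood of $\mathcal S$, and $\mathcal S$ is Lyapunov stable for each periodic signal in $\Sigma$. □

**Definition 3.** A sequence of controllers *practically synchronizes* an open set $\mathcal O$ on $\Sigma$ if the following holds. For each choice of parameters, compact $Q\subset\mathcal O$, and $\nu>0$, there are $t^*,n^*$ such that, for $n\ge n^*$, all solutions from $Q$ under signals in $\Sigma$ with those parameters are within $\nu$ of $\mathcal S$ for $t\ge t^*$. □

As in [1], one set of initial phases must work for all signals. This is stronger than almost global convergence for each signal separately.

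**Lemma 2.** Let $(u^n)$ generate $F$, and let $\Sigma$ be one of the three classes.

(a) If $(u^n)$ practically synchronizes $\mathcal O$ on $\Sigma$, then $\mathcal O\subset\mathcal B(F,\Sigma)$.

(b) Let $\|\cdot\|$ be $\operatorname{osc}$ or $|\cdot|_*$. Suppose that $\|x(t)\|$ is nonincreasing along solutions of $F$ in $\{\|x\|<R\}$. Suppose also that it tends to zero, uniformly on each smaller ball and over signals with given parameters. Then $F$ is locally synchronizing, and $(u^n)$ practically synchronizes the image of $\{\|x\|<R\}$. In Definition 3, one can also ensure $\|x(t)\|\le\|x(0)\|+\nu$ for all $t\ge0$. □

## 3 Motivational Example

The controller of [1] is
$$u_i=\varepsilon^{-1}\sqrt{2w_i/\kappa}\,\cos\bigl(w_i\varepsilon^{-2}t+\kappa J_i\bigr),\tag{3}$$
with distinct positive rational $w_i$. As $\varepsilon\to0^+$, it generates
$$\dot\xi_i=-\partial_iJ_i=\sum_ja_{ij}\sin(\xi_j-\xi_i).\tag{4}$$
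This computation does not use symmetry of the graph. We need the following form of the half-circle theorem [3]–[5].

**Lemma 3.** On each of the three classes, (4) satisfies the hypotheses of Lemma 2(b) with $\|\cdot\|=\operatorname{osc}$ and $R=\pi$. □

On a fixed path graph, (4) synchronizes from almost every initial condition [5, Prop. 4.2]. One might therefore expect a large basin under slow switching among paths. A single switch rules this out.

**Proposition 1.** The initial phases from which (4) synchronizes under every signal that uses only undirected paths and switches at most once form a set of volume at most $r^32^{-r}$. □

The automaton of [1] can generate every signal with one switch, however small $\eta_1$ is. Suppose that all paths are among its graphs. Letting $\varepsilon\to0^+$ shows that the phases covered by [1, Prop. 1], for all initial automaton states, have volume at most $r^32^{-r}$. To gain more than a polynomial factor over the half circle, the controller has to change.

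## 4 Limits on the Basin of Attraction

A *unimodal pairwise law* has the form
$$\dot\xi_i=\gamma_i\sum_ja_{ij}f(\xi_j-\xi_i),\qquad\gamma_i\ge0.\tag{5}$$
Here $f$ is Lipschitz, odd and $2\pi$-periodic. For some $z\in(0,\pi)$, it is nondecreasing on $[0,z]$ and nonincreasing on $[z,\pi]$. Both $f$ and the gains may depend on $r$.

**Theorem 1.**

(a) If an average law $F$ is locally synchronizing on $\Sigma_{\rm j}$, then
$$\operatorname{vol}\mathcal B(F,\Sigma_{\rm j})\le r\,(2/3)^{r-1}.$$
If $F$ is also real analytic, the bound improves to $r2^{1-r}$, which (4) attains.

(b) If a unimodal pairwise law $F$ is locally synchronizing on $\Sigma_{\rm c}$, then every configuration in $\mathcal B(F,\Sigma_{\rm c})$ lies in an arc of length $4\pi/3$. Hence $\operatorname{vol}\mathcal B(F,\Sigma_{\rm c})\le r(2/3)^{r-1}$. □

**Remark 1.** The constant has a simple interpretation. Suppose the phases fill an arc of length $\ell>\pi$. Two oscillators more than $2\pi-\ell$ apart cannot tell which direction leads through the rest of the network, so their edge must be idle. Any third oscillator is at least $\ell/2$ from one end of the arc. If $\ell/2>2\pi-\ell$, the two ends can therefore be attached to the network by idle edges alone. □

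**Remark 2.** Part (a) also holds, with the same proof, for static Lipschitz feedback from signed phase differences to identified neighbors. Theorem 1 concerns basins valid for all signal parameters. It gives no bound for a law tuned to one prescribed rate and window. □

For directed graphs, we need neither averaging nor fast switching, and we can allow memory. Consider controllers
$$\dot\zeta_i=\psi_i(t,\zeta_i,J_i),\qquad u_i=v_i(t,\zeta_i,J_i),\tag{6}$$
with fixed initial states $\zeta_i(0)$ of any finite dimension. The maps are continuous and locally Lipschitz in $(\zeta_i,J_i)$, and solutions have no finite escape times.

**Theorem 2.** Fix a controller (6) and a time $\tau>0$. The initial phases for which $\xi(\tau)\in\mathcal H$ under every signal in $\Sigma_{\rm d}$ with at most one switch form a set of volume at most $r2^{1-r}$.

Consequently, an open set that is practically synchronized on $\Sigma_{\rm d}$ by controllers (6) has volume at most $r2^{1-r}$. The controller (3) attains this bound on $\mathcal H$. □

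## 5 Applications to Model-Free Synchronization

### 5.1 Synchronization from Two Thirds of the Circle

Let $f$ be smooth and unimodal as in (5), positive on $(0,2\pi/3)$ and zero on $[2\pi/3,\pi]$. Consider
$$\dot\xi_1=0,\qquad\dot\xi_i=\sum_ja_{ij}f(\xi_j-\xi_i)\quad(i\ne1).\tag{7}$$

**Proposition 2.** The family (7) is an average law and is locally synchronizing on $\Sigma_{\rm j}$. Its basin contains $\mathcal C_{2\pi/3}$, which has volume $(2/3)^{r-1}$. Smooth time-periodic controllers $u_i^n(t,J_i)$ practically synchronize this set on $\Sigma_{\rm j}$. □

Since $\Sigma_{\rm c}\subset\Sigma_{\rm j}$, both two-thirds bounds in Theorem 1 are sharp up to the factor $r$. The volume $(2/3)^{r-1}$ exceeds $r2^{1-r}$ for all $r\ge9$. The controllers use brackets of increasing length as $n\to\infty$.

### 5.2 Almost Global Synchronization on Connected Graphs

On connected graphs, long brackets can do better than unimodal pairwise laws. Let $p_i(G)$ be the number of simple paths from $1$ to $i$ in $G$, and consider
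$$\dot\xi_1=0,\qquad\dot\xi_i=p_i(G)\sin(\xi_1-\xi_i)\quad(i\ne1).\tag{8}$$

**Proposition 3.**

(a) The family (8) belongs to $\mathcal L_{2r}$ and is locally synchronizing on $\Sigma_{\rm c}$. Smooth time-periodic controllers $u_i^n(t,J_i)$ practically synchronize the full-measure set $\mathcal C_\pi$ on $\Sigma_{\rm c}$.

(b) Suppose an average law in the uniform closure of $\mathcal L_k$ is locally synchronizing on $\Sigma_{\rm c}$ and its basin contains $\mathcal C_\pi$. Then $k\ge(r-1)/2$. □

**Remark 3.** For $r\ge6$, second-order averaging of memoryless controllers therefore cannot produce the basin $\mathcal C_\pi$. Part (b) concerns this particular basin. We do not prove the same lower bound for every basin of full measure. □

## 6 Analysis and Proofs

The first lemma shows that, on the basin, the lift of $\mathcal S$ approached by a solution does not depend on the signal.

**Lemma 4.** Let $F$ be rotation invariant and locally synchronizing on $\Sigma\in\{\Sigma_{\rm c},\Sigma_{\rm j}\}$. Fix a periodic signal $\sigma^*\in\Sigma$. For $\lambda\in\Lambda$, let $U_\lambda$ be the set of initial lifts for which $\operatorname{osc}(x(t)-2\pi\lambda)\to0$ under $\sigma^*$.

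(a) The sets $U_\lambda=U_0+2\pi\lambda$ are disjoint and open, and cover all lifts of points that synchronize under $\sigma^*$. The set $U_0$ contains $\{\operatorname{osc}<\rho\}$ for some $\rho>0$.

(b) Let $K$ be the set of points of $U_0$ that project into $\mathcal B(F,\Sigma)$. Then $K$ projects onto the basin and contains $\{\operatorname{osc}<\rho\}$ for some $\rho>0$. Under any signal in $\Sigma$, solutions from $K$ stay in $K$ and satisfy $\operatorname{osc}(x(t))\to0$.

*Proof.* (a) A synchronizing solution eventually stays in one component of the preimage of $\mathcal H$, which determines $\lambda$. Stability and local attractivity give $\{\operatorname{osc}<\rho\}\subset U_0$. Each solution from $U_0$ lies in this open set at some multiple of the period. Continuous dependence on the initial state shows that $U_0$ is open.

(b) Prefixing a finite piece of one signal in $\Sigma$ to another gives a signal in $\Sigma$. Thus the basin is forward invariant. A solution from $K$ is then a continuous path in $\bigcup_\lambda U_\lambda$, so it stays in $U_0$, and hence in $K$. If $\operatorname{osc}(x(t)-2\pi\lambda)\to0$, the solution eventually enters $U_\lambda$, so $\lambda=0$. The other claims follow from (a). ∎

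### 6.1 Proof of Theorem 1

In each part, take $K$ from Lemma 4 and define, for $a\ne b$,
$$D_{ab}=\sup_{x\in K}(x_a-x_b)\in(0,\infty].$$
Every value in $(0,D_{ab})$ is attained on $K$, since solutions stay in $K$ and their differences tend to zero.

Each contradiction below consists of a signal that keeps $x_a-x_b$ away from zero, starting from $K$. We sometimes choose the signal along the solution. Once chosen, it is an ordinary function of time.

**Part (a).** We use only modes with $\alpha=\mathbf 1$ and a single undirected edge $ab$. Write $F^{ab}$ for the corresponding field and $d=x_a-x_b$.

*Step 1: Structure of single-edge modes.* Under any memoryless controller, the displacement of an isolated oscillator is independent of the initial state. The displacements of $a$ and $b$ depend on it only through $d$. These properties pass to the limit. Thus $F_i^{ab}$ is constant for $i\notin\{a,b\}$, and the remaining two components are $2\pi$-periodic functions of $d$.

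Stability under a periodic signal that uses every edge makes $\mathcal S$ invariant under that signal. Hence all components of $F^{ab}$ agree on $\mathcal S$. Subtracting a constant multiple of $\mathbf 1$ does not affect phase differences, so we may assume
$$F^{ab}=\varphi_a(d)\partial_a+\varphi_b(d)\partial_b,\qquad\varphi_a(0)=\varphi_b(0)=0.$$
In this mode $\dot d=g(d)$, where $g=\varphi_a-\varphi_b$.

*Step 2: $g\le0$ on $(0,D_{ab})$.* Otherwise $g\ge\mu>0$ on some interval $[d_1,d_2]\subset(0,D_{ab})$ with $d_1<d_2$. Let $M$ bound $|\dot d|$ in all single-edge modes. Start in $K$ with $d=d_2$ and repeat two stages:

1. Activate all edges in turn, for total time $(d_2-d_1)/M$.
2. Activate $ab$ for time $(d_2-d_1)/\mu$.

The first stage keeps $d\ge d_1$. The second keeps this inequality and restores $d\ge d_2$. The signal lies in $\Sigma_{\rm j}$, contradicting Lemma 4(b). Exchanging $a$ and $b$ also gives $g\ge0$ on $(-D_{ba},0)$.

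*Step 3: Ambiguous edges are idle.* Suppose that $g(d)=0$ but $\varphi_a(d)\ne0$ for some $d\in(0,D_{ab})$. The edge $ab$ then rotates the pair rigidly relative to the others. Start in $K$ with this difference, fix a third oscillator $c$, and repeat three stages:

1. Activate $ab$ for a time in $[1,1+2\pi/|\varphi_a(d)|]$, chosen to end with $x_a-x_c\in2\pi\mathbb Z$.
2. Activate $ac$ for unit time. Nothing moves.
3. Activate each edge of a spanning tree on the oscillators other than $a,b$ for unit time.

This signal lies in $\Sigma_{\rm j}$ and keeps $d$ constant, a contradiction. So $F^{ab}$ vanishes at every zero of $g$ in $(0,D_{ab})$.

Now let $0<d<2\pi$ and $2\pi-D_{ba}<d<D_{ab}$. Step 2 gives $0\le g(d-2\pi)=g(d)\le0$, so $F^{ab}$ vanishes at $d$.

However, $F^{ab}$ cannot vanish for all small negative $d$. If it did, place $a$ slightly behind all the others, which coincide. This point of $K$ is an equilibrium for every edge incident to $b$, and cycling through those edges prevents synchronization. By periodicity and the preceding paragraph, it follows that $D_{ab}<2\pi$ for all $a\ne b$. Using continuity at $d=D_{ab}$, we obtain
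$$x\in K,\quad x_a-x_b>2\pi-D_{ba}\quad\Longrightarrow\quad F^{ab}(x)=0.\tag{9}$$

*Step 4: An inequality for triples.* Put $W_{ab}=D_{ab}+D_{ba}$. We claim that, for distinct $a,b,c$,
$$W_{ab}+W_{bc}+W_{ca}\le8\pi.\tag{10}$$
This is clear if all three terms are at most $2\pi$. Otherwise, assume $W_{ab}>2\pi$.

Suppose that $D_{ab}+D_{bc}+D_{ca}>4\pi$. Choose $x\in K$ with
$$x_a-x_b>\max\bigl\{2\pi-D_{ba},\ (2\pi-D_{ca})+(2\pi-D_{bc})\bigr\}.$$
By (9), the edge $ab$ is idle. Wherever $x_c$ lies, either $x_a-x_c>2\pi-D_{ca}$ or $x_c-x_b>2\pi-D_{bc}$. Thus one of $ac$ and $cb$ is idle too.

In each round, activate $ab$, then this second idle edge, and then each edge of a spanning tree on the oscillators other than $a,b$. Give every edge unit time. The state stays in $K$, and $a,b$ never move, so the rounds can be repeated forever. The resulting signal lies in $\Sigma_{\rm j}$, a contradiction.

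Hence $D_{ab}+D_{bc}+D_{ca}\le4\pi$. Exchanging $a,b$ and adding proves (10).

*Step 5: The volume estimate.* Averaging (10) over triples shows that the mean $\bar D$ of the numbers $D_{ab}$ is at most $4\pi/3$. The set $K$ is contained in
$$P=\{x:x_a-x_b\le D_{ab}\text{ for all }a\ne b\},$$
which is a convex body modulo $\mathbb R\mathbf 1$. Let $\bar P$ be the Minkowski average of its $r!$ copies under coordinate permutations. Averaging the defining inequalities gives $\bar P\subset\{\operatorname{osc}\le\bar D\}$.

By the Brunn–Minkowski inequality, a Minkowski average of convex bodies of equal volume has at least that volume. Therefore, by (1),
$$\operatorname{vol}\mathcal B(F,\Sigma_{\rm j})\le\mathrm m(P)\le\mathrm m(\bar P)\le r(\bar D/2\pi)^{r-1}\le r(2/3)^{r-1}.$$

If $F$ is analytic and $W_{ab}>2\pi$, then $F^{ab}$ vanishes on an interval, and hence identically. Step 3 excludes this. So $\bar D\le\pi$, which gives the bound $r2^{1-r}$. By Lemma 3, (4) attains it.

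**Part (b).** By (1), it suffices to prove $D_{ab}\le4\pi/3$. Suppose otherwise. Fix a third oscillator $c$, and put $d=x_a-x_b$ and $s=x_c-x_b$. Take the edge $ab$ and a spanning tree on the other oscillators. Adding either $bc$ or $ac$ gives a connected graph. On these two graphs, respectively,
$$\dot d=(\gamma_a+\gamma_b)f(2\pi-d)-\gamma_bf(s),$$
$$\dot d=(\gamma_a+\gamma_b)f(2\pi-d)-\gamma_af(d-s).$$

If $z\ge2\pi/3$, keep the first graph forever. Since $f(z)=\max f$, we have $\dot d\ge0$ whenever $d=2\pi-z$. Thus $\{d\ge2\pi-z\}$ is forward invariant. It meets $K$, a contradiction.

If $z<2\pi/3$, choose $4\pi/3<d_1<d_2<\min\{2\pi-z,D_{ab}\}$. For $d\in[4\pi/3,2\pi-z]$, we have $f(2\pi-d)\ge f(2\pi/3)$. The first graph then gives $\dot d\ge0$ unless $s\in(0,2\pi/3)$ modulo $2\pi$. The second does so unless $s\in(d-2\pi/3,d)$. For $d\in[d_1,d_2]$, these two arcs are separated by a uniform positive distance.

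Start in $K$ with $d=d_2$, and select a graph every $h$ time units. If $d\in[d_1,d_2]$, select the graph whose exceptional arc is farther from $s$. If $d>d_2$, select either one. Velocities are bounded, so for small $h$, the first choice keeps $\dot d\ge0$ until the next selection, and the second keeps $d\ge d_1$. Thus $d\ge d_1$ forever under a signal in $\Sigma_{\rm c}$, a contradiction. ∎

### 6.2 Proof of Theorem 2

Take $\alpha=\mathbf 1$. Let $G_b$ be the rooted graph in which $b$ senses nobody and every other oscillator senses only $b$. Under $G_b$, the displacement of $b$ is independent of the initial phases, and $(x_a-x_b,\zeta_a)$ obeys a closed time-varying equation. Hence
$$x_a(\tau)-x_b(\tau)=\Phi_{ab}\bigl(x_a(0)-x_b(0)\bigr),$$
where $\Phi_{ab}$ is continuous and $\Phi_{ab}(d+2\pi)=\Phi_{ab}(d)+2\pi$. The open set $E_{ab}=\{d:|\Phi_{ab}(d)|<\pi\}$ meets each coset of $2\pi\mathbb Z$ at most once. Its measure is therefore at most $2\pi$.

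Take an initial phase in the set described by the theorem. Choose its lift so that $\operatorname{osc}(x(\tau))<\pi$ under $G_1$. Now switch from $G_1$ to $G_b$ at time $s\in[0,\tau]$. The endpoint $x(\tau)$ depends continuously on $s$ and always projects into $\mathcal H$. It therefore stays in the component $\{\operatorname{osc}<\pi\}$. Taking $s=0$ shows that this same initial lift belongs to
$$P=\{x:x_a-x_b\in E_{ab}\text{ for all }a<b\}.$$

The Brascamp–Lieb–Luttinger inequality [13] states that
$$\int_{\mathbb R^m}\prod_kh_k(L_ky)\,dy\le\int_{\mathbb R^m}\prod_kh_k^*(L_ky)\,dy.$$
Here the $L_k$ are finitely many linear forms, the $h_k$ are nonnegative integrable functions on $\mathbb R$, and $h_k^*$ is the symmetric decreasing rearrangement of $h_k$. Apply this on the slice $\{x_1=0\}$ to the indicators of the sets $E_{ab}$. Their rearrangements are bounded by the indicator of $[-\pi,\pi]$, so
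$$\mathrm m(P)\le\mathrm m(\{\operatorname{osc}\le\pi\})=r2^{1-r}.$$

If $\mathcal O$ is practically synchronized, every compact subset of $\mathcal O$ satisfies this bound, by taking $\nu$ small and $n,\tau$ large. Inner regularity gives the bound for $\mathcal O$. Lemmas 2 and 3 give attainment. ∎

### 6.3 Proofs of Propositions 1–3

**Proof of Proposition 1.** Take a configuration in the stated set, with distinct phases. Suppose that every two of its $r$ circular gaps have sum at most $\ell<\pi$. Relabel and lift so that $x_1<\dots<x_r<x_1+2\pi$. On the path $P=(1,\dots,r)$, the differences $d_k=x_{k+1}-x_k$ satisfy
$$\dot d_k=(\sin d_{k-1}-\sin d_k)+(\sin d_{k+1}-\sin d_k),\qquad1\le k<r,$$
with $d_0=d_r=0$.

The polytope $\{d_k\ge0,\ d_k+d_l\le\ell\text{ for }k\ne l\}$ is forward invariant. Indeed, $\dot d_k\ge0$ when $d_k=0$. When $d_k+d_l=\ell$, every other $d_m$ is at most $\min\{d_k,d_l\}$, so $\sin d_m\le\min\{\sin d_k,\sin d_l\}$. Any terms coupling $k$ and $l$ cancel, and thus $\dot d_k+\dot d_l\le0$.

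The solution on $P$ synchronizes by assumption, so $\operatorname{osc}(x(t))\to0$. On $P'=(2,\dots,r,1)$, the same argument gives $\operatorname{osc}(x(t)+2\pi e_1)\to0$, where $e_1$ is the first unit vector.

Apply Lemma 4(a) with the constant signal $P'$. The solution on $P$ starts in $U_{-e_1}$ and eventually enters $U_0$. By connectedness, at some time it lies in none of the sets $U_\lambda$. Switching to $P'$ at that time prevents synchronization, a contradiction.

Thus some two gaps have sum at least $\pi$. For uniform random phases, the normalized gaps are uniform on the simplex. The sum of two specified normalized gaps has distribution $\mathrm{Beta}(2,r-2)$, and is at least $1/2$ with probability $r2^{1-r}$. A union bound gives $\binom r2r2^{1-r}\le r^32^{-r}$. ∎

For the constructions, put $X_i=\alpha_i\partial_i$ and $Y_i=J_iX_i$. Both are admissible. We use the identity
$$[\phi\,\partial_j,\chi\,\partial_i]=\phi\,(\partial_j\chi)\,\partial_i\qquad\text{whenever }\partial_i\phi=0.\tag{11}$$

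**Proof of Proposition 2.** Fix $j\ne i$ and $m\ge1$. As a function of $x_j$, the coefficient $J_i^m$ is a trigonometric polynomial of degree at most $m$. Its $m$th harmonic is
$$(-1)^m2^{1-m}a_{ij}\cos m(x_j-x_i).$$
By (11), $\operatorname{ad}_{X_j}^2$ acts on coefficients as $\partial_j^2$. Applying $\prod_{l=0}^{m-1}(\operatorname{ad}_{X_j}^2+l^2)$ to $J_i^mX_i$ removes the lower harmonics and multiplies the top one by a nonzero constant. One more bracket with $X_i$ gives
$$a_{ij}\sin m(x_j-x_i)\,\partial_i\in\mathcal L.$$
The sine series of $f$ converges uniformly, so (7) is an average law by Lemma 1.

Normalize $x_1=0$, and let $|x|_*\le\ell<2\pi/3$. All differences lie in $(-4\pi/3,4\pi/3)$, where $\omega(s):=sf(s)\ge0$. The largest coordinate cannot increase and the smallest cannot decrease, so $|x|_*$ is nonincreasing. For $V=\frac12\sum_ix_i^2$,
$$\dot V=-\sum_{i<j}a_{ij}\,\omega(x_i-x_j).$$
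If $L$ is a Lipschitz constant of $f$, then $f^2\le L\omega$ on this range. Hence $|\dot x|^2\le-C\dot V$ for some constant $C$.

Fix $T,\delta$ and $\nu>0$. We claim that $V$ drops by a uniform positive amount on every window of length $T$ that starts with $\nu\le|x|_*\le\ell$. Otherwise, there is a sequence of such windows whose drops tend to zero. Then $\int|\dot x|^2\to0$, so a subsequence of the time-shifted solutions converges uniformly to a constant $x^*\ne0$.

The set $A=\{i:x_i^*=0\}$ contains $1$ and is not the whole network. In each window, some edge between $A$ and its complement is present for time at least $\delta$. The lower limit of the drops is therefore at least $\delta\min_{j\notin A}\omega(x_j^*)$. This is positive because $0<|x_j^*|\le\ell<2\pi/3$, a contradiction.

Since $V$ is bounded, $|x(t)|_*$ tends to zero uniformly. Lemma 2(b) completes the proof. ∎

**Proof of Proposition 3.** (a) Let $P$ be a sequence of $m+1$ distinct oscillators starting at $1$ and ending at $j$. Let $a_P\in\{0,1\}$ indicate whether each member after the first senses its predecessor. Define
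$$C_P=a_P\cos(x_1-x_j)X_j,\qquad S_P=[X_j,C_P]=a_P\sin(x_1-x_j)\partial_j.$$
We show by induction that $C_P\in\mathcal L_{2m+1}$, and hence $S_P\in\mathcal L_{2m+2}$. For $m=0$, we have $C_P=X_1$ and $S_P=0$. Extend $P$ by an oscillator $i\notin P$ to obtain $P'$. By (11) and $\alpha_j^2=1$,
$$[C_P,[X_j,Y_i]]=a_{P'}\cos(x_1-x_j)\cos(x_j-x_i)X_i,$$
$$[S_P,Y_i]=a_{P'}\sin(x_1-x_j)\sin(x_j-x_i)X_i.$$
Their difference is $C_{P'}$, which completes the induction.

Summing $S_P$ over all such sequences gives (8). This sum lies in $\mathcal L_{2r}$ and requires no knowledge of the current graph. On connected graphs, $y_i=x_i-x_1$ satisfies $\dot y_i=-p_i(G)\sin y_i$ with $p_i(G)\ge1$. Lemmas 1 and 2(b) now apply, with the seminorm $|\cdot|_*$ and $R=\pi$.

(b) By induction on brackets, the $i$th component of a member of $\mathcal L_k$ depends only on phases within graph distance $k$ of $i$. Uniform limits keep this property.

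Apply Lemma 4(a) with a constant signal on the path $(1,\dots,r)$. The set $Q=\{|x|_*<\pi\}$ is connected and synchronizes, so $Q\subset U_0$. Every point outside $Q$ lies in the closure of another translate $Q+2\pi\lambda\subset U_\lambda$. Since $U_0$ is open, $U_0=Q$.

The set $U_0$ is invariant in both time directions, so the vector field is tangent to the faces of $Q$. In particular, $F_r=F_1$ whenever $\xi_r-\xi_1=\pi$.

If $2k<r-1$, these two components depend on disjoint sets of phases. Rotating the second set rigidly changes neither component and can make $\xi_r-\xi_1=\pi$. Thus $F_r=F_1$ everywhere. The difference $\xi_r-\xi_1$ is then conserved, contradicting local synchronization. ∎

## 7 Conclusions

How far the synchronization result of [1] can be improved depends on its graph assumption. With connected undirected graphs, high-order averaging enlarges an exponentially small basin to one of full measure. With joint connectivity, the optimal volume for locally synchronizing average laws of memoryless controllers is $(2/3)^{r-1}$, up to a factor $r$. With rooted directed graphs, no controller of the form (6) improves on the half circle.

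Two questions remain open here: whether the factor $r$ can be removed, and whether every basin of full measure requires brackets of length proportional to $r$. The upper bounds do not cover controllers that use jumps or randomization.

## Appendix: Proofs of Auxiliary Lemmas 1–3

**Proof of Lemma 1.** Write $F\in\mathcal L_k$ as a finite sum of brackets $Z_l$ of lengths $k_l\le k$. The group commutator of time-$s$ flows corresponding to $Z_l$ equals $x+s^{k_l}Z_l(x)+O(s^{k_l+1})$ [10]. The estimate is uniform on the torus and over the finitely many modes.

Take $s=h^{1/k_l}$ and compose over $l$. The result is $x+hF(x)+O(h^{1+1/k})$. Run the constituent admissible flows consecutively within time $h$, with smooth bump functions as speed profiles, and repeat periodically. This defines a memoryless controller independent of the mode. The state moves by $O(h^{1/k})$ within a period. Gronwall's inequality then gives an error $O(h^{1/k})$ on bounded intervals, from any initial time.

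For a Lipschitz uniform limit of members of $\mathcal L$, use Gronwall's inequality again and take a diagonal sequence. ∎

**Proof of Lemma 2.** An interval of length $\tau$ contains at most $N_\circ+\eta_1\tau$ switches. Concatenating the estimates in Definition 1 and using the Lipschitz property of $F$ gives convergence on such intervals, uniformly over signals with given parameters. Part (a) follows by letting $n\to\infty$ at each fixed $t\ge t^*$.

For (b), fix $0<\nu\le\ell<R$. Choose $\tau$ so that average solutions from $\{\|x\|\le\ell\}$ satisfy $\|x(\tau)\|\le\nu/4$. For large $n$, the error in $\|\cdot\|$ over intervals of length $\tau$ is at most $\nu/4$. Time shifts preserve the signal parameters. Induction therefore gives $\|x(k\tau)\|\le\nu/2$ for all $k\ge1$. For $k\ge0$ and $t\in[k\tau,(k+1)\tau]$, we also have $\|x(t)\|\le\|x(k\tau)\|+\nu/4$. These estimates prove the claims about $(u^n)$. Local synchronization of $F$ is immediate from the hypotheses. ∎

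**Proof of Lemma 3.** Let $\operatorname{osc}(x(0))\le\ell<\pi$. The largest coordinate cannot increase and the smallest cannot decrease. The solution obeys a linear consensus equation with weights between $a_{ij}\sin\ell/\ell$ and $a_{ij}$.

In each class, there are $T,\delta$ such that the arcs present for time at least $\delta$ in any window of length $T$ form a rooted graph. For $\Sigma_{\rm c}$ and $\Sigma_{\rm d}$, this follows because there are finitely many graphs. The transition matrix over a window is stochastic. Its diagonal entries, and its entries on those arcs, have a uniform positive lower bound.

Following [14], start from two oscillators and trace these arcs, together with self-loops, through successive windows backward in time. While the two sets reached are disjoint, one misses a root of the next graph and therefore grows. They meet within $r-1$ windows. Thus any two rows of the product matrix share a column whose two entries are uniformly positive. Consequently, $\operatorname{osc}$ contracts by a fixed factor every $(r-1)T$ time units. ∎
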